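# A short proof of the characterization of strongest Dantzig–Wolfe reformulations for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lübbecke and Witt proved that a Dantzig–Wolfe reformulation of the edge formulation for the stable set problem yields the integer hull if and only if the convexified subgraph contains all odd induced cycles. We give a short, self-contained proof. It treats all non-convexified edges at once, by a single exchange between two stable sets. It uses only that graphs without odd induced cycles are bipartite and that a full-dimensional polytope is described by its facets. The results on critical edges and odd pairs on which the earlier proofs rest follow as corollaries.

*Keywords:* Dantzig–Wolfe reformulation; Stable set polytope; Odd induced cycle; Facet; Odd pair

## 1. Introduction

Suppose that the constraints of a binary program are divided into two groups:

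$$\max\{c^Tx : Ax\le b,\ A'x\le b',\ x\in\{0,1\}^n\}.$$

A Dantzig–Wolfe reformulation *convexifies* the second group. In the original variables, its linear programming (LP) relaxation has the feasible region

$$P_{DW}:=\{x : Ax\le b\}\cap\operatorname{conv}\{x\in\{0,1\}^n : A'x\le b'\}.$$

Geoffrion [3] showed that Lagrangian relaxation of the first group gives the same bound. The polytope $P_{DW}$ lies between the integer hull and the LP relaxation of the original program, and one would like to know which choices of constraints make it equal to the integer hull.

Lübbecke and Witt [4] answered this question for the edge formulation of the stable set problem, whose constraints correspond to the edges of a graph. The integer hull is obtained exactly when every edge lying on an odd induced cycle is convexified [4, Theorem 7]. Necessity takes a few lines, and the work lies in sufficiency.

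We know of two earlier routes to sufficiency. The proof in [4] extends a theorem of Andrásfai [1] on critical edges to weighted graphs that define facets. It passes by induction from critical edges to minimal critical sets of edges, and then constructs a suitable critical subgraph by deleting edges in a prescribed order. The second route is through the polyhedral characterization of odd pairs by Witt, Lübbecke, and Reed [7]. This is the special case in which just one edge is not convexified, and it implies the general case (see [4, Section 5]).

We prove the general case directly. If a facet-defining inequality is not implied by the reformulation, some stable set of the convexified subgraph violates it. We take such a set that spans the fewest edges of the original graph, and one exchange with a stable set on the facet produces a violating set that spans fewer. The argument needs no critical edges, connected components, or induced paths, and no reduction to the case of one edge.

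Two ingredients are borrowed. The first is that a facet not defined by an edge inequality contains a stable set avoiding both ends of any given edge. A version of this is due to Sewell [6] (see [4, Lemma 1]), and we include its one-sentence proof. The second is the use of the symmetric difference of two stable sets, which appears in Andrásfai's argument, in its weighted version [4, Theorem 5], and in Chvátal's adjacency criterion [2]. Our contribution is to 2-color the symmetric difference afresh in the *original* graph, and to combine this with the extremal choice above.

Sections 2 and 3 contain the entire proof. Sections 4 and 5 derive further results of [4] and [7] from it.

## 2. The stable set problem

Throughout, $G=(V,E)$ is a finite simple graph with $V\neq\emptyset$, and $G'=(V,E')$ is a subgraph with $E'\subseteq E$. A set of nodes is *stable* in a graph if it contains no edge of that graph. We write $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors of the stable sets of $G$. The *edge formulation* consists of binary variables $x_v$, $v\in V$, and the *edge inequalities* $x_u+x_v\le1$, $uv\in E$. Its LP relaxation and the relaxation obtained by convexifying $E'$ are

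$$
\begin{aligned}
\mathrm{FRAC}(G)&:=\{x\in[0,1]^V : x_u+x_v\le 1\ \ \forall uv\in E\},\\
\mathrm{DW}(G,G')&:=\{x\in \mathrm{STAB}(G') : x_u+x_v\le 1\ \ \forall uv\in E\setminus E'\}.
\end{aligned}
$$

The inequalities for the edges in $E'$ hold on $\mathrm{STAB}(G')$, and every stable set of $G$ is stable in $G'$. Therefore

$$\mathrm{STAB}(G)\subseteq \mathrm{DW}(G,G')=\mathrm{STAB}(G')\cap\mathrm{FRAC}(G).\tag{1}$$

An *odd induced cycle* is a chordless cycle of odd length, triangles included. We say that $G'$ *contains* a cycle if all edges of the cycle belong to $E'$.

We use two textbook facts.

- **(F1)** A graph without odd induced cycles is bipartite. Indeed, a shortest odd cycle has no chord, since a chord would split it into two shorter cycles, one of them odd.
- **(F2)** A full-dimensional polytope is the solution set of its facet-defining inequalities. A valid inequality with nonzero coefficient vector that is tight on a whole facet is a positive multiple of the inequality defining that facet [5, Chapter 8].

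Fact (F2) applies to $\mathrm{STAB}(G)$, which contains the origin and all unit vectors.

**Notation.** For $U\subseteq V$, let $G[U]$ be the subgraph induced by $U$, and let $E(U)$ be the set of edges **of $G$** with both ends in $U$. For $\pi\in\mathbb R^V$ we put $\pi(U):=\sum_{v\in U}\pi_v$. The symmetric difference of $S$ and $T$ is denoted by $S\triangle T$.

## 3. Strongest possible Dantzig–Wolfe reformulations

### 3.1. Necessary condition

This direction is proved as in [4, Theorem 3]. We include it for completeness.

**Theorem 1.** *If $\mathrm{DW}(G,G')=\mathrm{STAB}(G)$, then $G'$ contains all odd induced cycles of $G$.*

**Proof.** Suppose that $v_1v_2\dots v_{2k+1}$ is an odd induced cycle of $G$ with $v_1v_{2k+1}\notin E'$. Then $\{v_1,v_3,\dots,v_{2k+1}\}$ and $\{v_2,v_4,\dots,v_{2k}\}$ are stable in $G'$. The midpoint $\bar x$ of their incidence vectors has entries in $\{0,\frac12\}$, so $\bar x\in\mathrm{DW}(G,G')$. Its entries on the cycle sum to $k+\frac12$, whereas a stable set of $G$ has at most $k$ nodes on the cycle. Hence $\bar x\notin\mathrm{STAB}(G)$. □

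### 3.2. Sufficient condition

**Theorem 2.** *Suppose that $G'$ contains all odd induced cycles of $G$. Then every facet-defining inequality $\pi^Tx\le\pi_0$ of $\mathrm{STAB}(G)$ is a positive multiple of an edge inequality or is valid for $\mathrm{STAB}(G')$.*

**Proof.** Assume that it is neither. Among the stable sets $S$ of $G'$ with $\pi(S)>\pi_0$, choose one with $|E(S)|$ minimum. As $S$ violates the inequality, it is not stable in $G$, so there is an edge $uv\in E(S)$. By (F2), some vertex of the facet lies off the hyperplane $x_u+x_v=1$; that is, $G$ has a stable set $T$ with $\pi(T)=\pi_0$ and $u,v\notin T$.

Both $S$ and $T$ are stable in $G'$, so $G'[S\cup T]$ is bipartite. By hypothesis, an odd induced cycle of $G[S\cup T]$ would lie in $G'[S\cup T]$. So there is none, and $G[S\cup T]$ is bipartite by (F1). We can therefore split $S\triangle T$ into two stable sets $X,Y$ of $G$, named so that $\pi(X)\ge\pi(Y)$. The set $R:=X\cup(S\cap T)$ satisfies

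$$2\pi(R)\ \ge\ \pi(X)+\pi(Y)+2\pi(S\cap T)\ =\ \pi(S)+\pi(T)\ >\ 2\pi_0 .$$

Consider any edge $ab\in E(R)$. Since $X$ is stable in $G$, one end, say $a$, lies in $S\cap T$. Since $T$ is stable in $G$, we have $b\notin T$, and hence $b\in S$. Thus $ab\in E(S)$, and $ab\ne uv$ because $a\in T$. This shows that

$$E(R)\subseteq E(S)\setminus\{uv\}.$$

As $E(S)$ contains no edge of $E'$, the set $R$ is stable in $G'$. It has $\pi(R)>\pi_0$ and $|E(R)|<|E(S)|$, contrary to the choice of $S$. □

The main theorem follows.

**Theorem 3** ([4, Theorem 7]). *Let $G=(V,E)$ be a graph, $E'\subseteq E$, and $G'=(V,E')$. Then $\mathrm{DW}(G,G')=\mathrm{STAB}(G)$ if and only if $G'$ contains all odd induced cycles of $G$.*

**Proof.** Necessity is Theorem 1. Conversely, let $G'$ contain all odd induced cycles of $G$. By (1), every point of $\mathrm{DW}(G,G')$ lies in $\mathrm{STAB}(G')$ and satisfies all edge inequalities. By Theorem 2, it satisfies every facet-defining inequality of $\mathrm{STAB}(G)$, so it belongs to $\mathrm{STAB}(G)$ by (F2). The reverse inclusion is part of (1). □

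## 4. Weakest possible Dantzig–Wolfe reformulations

The characterization of the opposite extreme is a consequence of Theorem 3.

**Corollary 1** ([4, Theorem 2]). *We have $\mathrm{DW}(G,G')=\mathrm{FRAC}(G)$ if and only if $G'$ is bipartite.*

**Proof.** If $G'$ is bipartite, apply Theorem 3 to $G'$ and its edgeless spanning subgraph, whose stable set polytope is $[0,1]^V$. This gives $\mathrm{STAB}(G')=\mathrm{FRAC}(G')\supseteq\mathrm{FRAC}(G)$, and (1) yields the equality. If $G'$ has an odd cycle, the vector that equals $\frac12$ on the cycle and $0$ elsewhere lies in $\mathrm{FRAC}(G)$ but not in $\mathrm{STAB}(G')$. □

## 5. Polyhedral results for the stable set polytope

We now recover the statements on which the two earlier routes are built.

### 5.1. Odd pairs

Two non-adjacent nodes form an *odd pair* if every induced path between them has odd length. The following deduction is that of [4, Theorem 8].

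**Corollary 2** ([7]). *Let $v,w$ be distinct non-adjacent nodes of a graph $H$. They form an odd pair if and only if*

$$\mathrm{STAB}(H+vw)=\{x\in\mathrm{STAB}(H):x_v+x_w\le1\}.$$

**Proof.** The odd induced cycles of $H+vw$ through $vw$ correspond to the induced $v$-$w$-paths of even length in $H$. Apply Theorem 3 with $G=H+vw$ and $G'=H$. □

### 5.2. Facet-graphs

Let $\alpha_\pi(G)$ be the largest weight $\pi(S)$ of a stable set $S$ of $G$. A set $C\subseteq E$ is *critical* if $\alpha_\pi(G-C)>\alpha_\pi(G)$. A graph is *$\alpha_\pi$-critical* if the deletion of any one edge increases $\alpha_\pi$. The next corollary contains Theorem 5 and Lemmas 2 and 3 of [4].

**Corollary 3.** *Let $|V|\ge3$, and let $\pi^Tx\le\pi_0$ define a facet of $\mathrm{STAB}(G)$, where $\pi_v>0$ for all $v\in V$.*

1. *Every critical set of edges contains an edge of an odd induced cycle of $G$.*
2. *There is a connected $\alpha_\pi$-critical spanning subgraph $H$ of $G$ with $\alpha_\pi(H)=\alpha_\pi(G)$, each of whose edges lies on an odd induced cycle of $G$.*

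**Proof.** Let $G'$ consist of $V$ and all edges on odd induced cycles of $G$. The inequality has at least three nonzero coefficients, so it is not a multiple of an edge inequality. Theorem 2 gives $\alpha_\pi(G')=\pi_0=\alpha_\pi(G)$. If $C\cap E'=\emptyset$, then $\alpha_\pi(G-C)\le\alpha_\pi(G')$, so $C$ is not critical. This proves the first claim.

For the second, let $H$ be an edge-minimal spanning subgraph of $G'$ with $\alpha_\pi(H)=\pi_0$. It is $\alpha_\pi$-critical by minimality. Suppose that $V$ splits into nonempty sets $V_1,V_2$ with no edge of $H$ between them. Then $\pi^Tx\le\pi_0$ is the sum of the two inequalities $\sum_{v\in V_i}\pi_vx_v\le\alpha_\pi(H[V_i])$, $i=1,2$. Both are valid for $\mathrm{STAB}(G)$, so both are tight on the facet. Neither is a multiple of $\pi^Tx\le\pi_0$, which contradicts (F2). Hence $H$ is connected. □

## 6. Discussion

The proof is short because of where the symmetric difference is 2-colored. In $G'$, the sets $S\setminus T$ and $T\setminus S$ already form a bipartition. The classical exchange swaps them along one connected component. This is suited to a single missing edge, and the remaining missing edges then require further arguments. The hypothesis on odd induced cycles provides a bipartition in $G$ itself, and this removes all conflicts inside $S\triangle T$ in one step. Conflicts involving $S\cap T$ may survive, but they were already present in $S$, so the minimality of $|E(S)|$ suffices.

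Compared with [4], the three intermediate results on critical edges are no longer needed, and they follow from the theorem instead. The route through odd pairs has two stages. One first proves Corollary 2. One then handles the edges of $E\setminus E'$ one at a time, checking that each edge still corresponds to an odd pair in the intermediate graph. Theorem 2 replaces both stages. We know [7] only from its abstract and from the account in [4]. Our comparison with it therefore concerns this overall structure, and we do not exclude that its proof of the one-edge case also uses an exchange of stable sets.
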